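\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{{\bs x}}
\newcommand{\y}{{\bs y}}
\newcommand{\z}{{\bs z}}
\newcommand{\h}{{\bs h}}
\renewcommand{\u}{{\bs u}}
\newcommand{\Sg}{{\bs\Sigma}}
\newcommand{\K}{{\bs K}}
\newcommand{\I}{{\bs I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
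\numberwithin{equation}{section}

\title{A Sharp Criterion for Periodic Total Sensitivity Kernels to Discard Inert Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Total sensitivity kernels (TSKs) attach one factor to each input and learn the factors by minimizing the norm of the kernel interpolant. A factor near zero marks an input as irrelevant. The existing consistency theory needs the target to lie in the reproducing kernel Hilbert space. We determine how far this assumption can be relaxed for periodic kernels with power-law Fourier coefficients, i.i.d.\ uniform noise-free samples, and fixed dimension. For a nonzero target of positive Sobolev smoothness, the factor of an inert input tends to zero in probability if and only if the ridge-regularized squared norm of the target is slowly varying. If the regularized squared norms of the ANOVA components vary regularly, with largest index $b<1$, that factor converges to $\min\{1,b/C\}$, where $C\in(0,1]$ is a constant of the kernel. It then measures the roughness of the target in the other inputs. For these regularly varying targets we also find the size of the ridge that repairs the method. For the nonperiodic Laplace kernel, we show that the factors stay away from zero for a class of symmetric rough targets.
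\end{abstract}
\maketitle

\section{Introduction}

Suppose that a function $f$ of $d$ inputs is known only through its values $\bs f=(f(\x^i))_{i=1}^M$ at random points. Often some inputs are \emph{inert}, meaning that $f$ does not depend on them. A method that learns the importance of the inputs should at least identify these once it has enough data.

Darges and Weidensager~\cite{DW} learn input importance with total sensitivity kernels (TSKs). Starting from a univariate kernel $\phi(x-y)$, they choose the factors $\Sg\in(0,1)^d$ by minimizing the squared norm $g_M$ of the interpolant,
\begin{equation}\label{eq:tsk}
\kappa_\Sg(\x,\y)=\prod_{k=1}^d\big(1-\Sigma_k+\Sigma_k\phi(x_k-y_k)\big),\qquad
g_M(\Sg)=\bs f^\top\K_{\Sg,M}^{-1}\bs f,
\end{equation}
where $\K_{\Sg,M}$ is the kernel matrix. All these kernels share one reproducing kernel Hilbert space (RKHS) $\H$, with different norms. For $0\ne f\in\H$, they prove that $g_M$ converges locally uniformly to the strongly convex function $\|f\|_\Sg^2$. This limit increases in the factor of an inert input, which justifies reading a small factor as irrelevance.

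Membership in $\H$ cannot be checked for a black box, and it fails for simple functions with jumps or kinks. For approximation this is often harmless, since interpolants at quasi-uniform points still converge for rougher targets~\cite{NWW}. For such targets, the growth of $\bs f^\top\K^{-1}\bs f$ has been bounded in work on estimating a scale parameter~\cite{KWTOS}. Bounds up to constants do not locate the minimizer of $g_M$, because moving between two fixed values of $\Sg$ changes $g_M$ by only a bounded factor. In kernel feature selection, Jordan, Liu and Ruan~\cite{JLR} show that gradient flow on a ridge objective with learned length scales removes independent noise variables without a sparsity penalty. Their guarantee needs a ridge that decays slowly, and it does not reach interpolation.

We determine when TSKs discard inert inputs. We fix $d\geq2$, sample uniformly, and take $\phi$ periodic with Fourier coefficients $\tau_j\sim c|j|^{-p}$, $p>1$. The answer depends on the regularized squared norm $G(t)$ in~\eqref{eq:G}, which stays bounded as $t\downarrow0$ exactly when $f\in\H$. Let $x_k$ be an inert input of $f\neq0$, with learned factor $\hat\Sigma_k$. All limits are in probability.
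\begin{itemize}
\item If $f$ has some positive Sobolev smoothness, then $\hat\Sigma_k\to0$ if and only if $G(2t)/G(t)\to1$ (Theorem~\ref{thm:iff}). So the norm may diverge in a slowly varying way, and in no other way.
\item If the ANOVA parts of $G$ vary regularly and the fastest grows with index $b<1$, then
\[
\hat\Sigma_k\to\min\{1,b/C\},\qquad C=1-\tau_0
\]
(Theorem~\ref{thm:limit}). Influential inputs that avoid the roughest components have this same limit.
\item For those targets, adding a ridge $\lambda_M\to0$ to the objective restores $\hat\Sigma_k\to0$ if $\lambda_M\gg M^{-p}\log^{p(d-1)}M$. A ridge of smaller order than this threshold leaves the limit unchanged (Proposition~\ref{prop:ridge}).
\end{itemize}
For example, take the Sobol' g-function used in~\cite{DW}, add a dummy input, and use the Korobov kernel with $p=4$. The eight true factors all tend to $1$, whatever their importance, and the dummy factor tends to $1/4$. For the nonperiodic Laplace kernel we prove a positive lower bound on the factors of certain symmetric targets (Corollary~\ref{cor:laplace}).

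The reason is that an interpolant uses inert inputs to separate sample points at which it cannot yet resolve $f$. Interpolation acts like ridge regression with an implicit ridge proportional to $\Sigma_1\cdots\Sigma_d$, and for rough targets a larger ridge lowers the norm. Implicit ridges are well known from learning curves~\cite{Sollich}. They are rigorous under concentration assumptions on the features~\cite{CM,MS}. We do not assume such conditions, and prove the formula we need directly. The proof follows the leave-one-out route from concentrated quadratic forms to the Marchenko--Pastur equation~\cite{BZ}. It also uses the principle that frequencies with few additive relations behave like independent features~\cite{TW,AL}.

\subsubsection*{Structure of this work}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:theory} finds the asymptotic form of $g_M$ without assuming $f\in\H$. Section~\ref{sec:factors} contains the main results on the learned factors, and Section~\ref{sec:examples} applies them to examples.

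\section{Background}\label{sec:background}
Let $\T=\mathbb R/\Z$, $[d]=\{1,\dots,d\}$ and $e_\h(\x)=\mathrm e^{2\pi\mathrm i\langle\h,\x\rangle}$ for $\h\in\Z^d$. Throughout, $d\ge2$ is fixed, the points $\x^1,\x^2,\dots$ are i.i.d.\ uniform on $\T^d$, and $0\ne f\in L_2(\T^d)$ is real, with Fourier coefficients $\hat f(\h)$. Constants in $\lesssim$ and $\asymp$ may depend on the kernel and on fixed exponents, but not on sample sizes or frequencies. We write $o_\P(1)$ for a term that tends to zero in probability.

\subsection{Periodic total sensitivity kernels}
We assume that
\[
\phi(x)=\sum_{j\in\Z}\tau_j\mathrm e^{2\pi\mathrm ijx},\qquad \sum_j\tau_j=1,\qquad \tau_0\ge0,\qquad \tau_j=\tau_{-j}>0\ \ (j\ne0),\qquad \tau_j\sim c|j|^{-p},
\]
with $c>0$ and $p>1$. This covers Korobov kernels and periodized Laplace and Mat\'ern kernels. Put $C=1-\tau_0$, which is the constant $C_k$ of~\cite{DW}. Then the TSK equals
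\begin{equation}\label{eq:kernel}
\kappa(\x,\y)=\sum_{\h}\mu_\h e_\h(\x-\y),\qquad \mu_\h=\theta_{\supp\h}\,\omega_\h,\qquad \omega_\h=\prod_{k\in\supp\h}\tau_{h_k},
\end{equation}
with weights $\theta_\u=\theta_\u(\Sg)=\prod_{k\in\u}\Sigma_k\prod_{k\notin\u}(1-C\Sigma_k)$.

\subsection{Learned factors and regularized norms}
The infimum of $g_M$ need not be attained, so we allow near-minimizers.

\begin{definition}
\emph{Learned factors} are any measurable $\hat\Sg=\hat\Sg_M\in(0,1)^d$ with $g_M(\hat\Sg)\le(1+o(1))\inf g_M$, where the $o(1)$ term is deterministic.
\end{definition}

Our results hold for every such choice. We measure the roughness of $f$ by
\begin{equation}\label{eq:G}
G_\u(t)=\sum_{\supp\h=\u}\frac{|\hat f(\h)|^2}{\omega_\h+t},\qquad G(t)=\sum_{\u\subseteq[d]}G_\u(t),\qquad t>0.
\end{equation}
The function $G_\u$ depends only on the ANOVA component $f_\u$. It is nonincreasing, while $tG_\u(t)$ is nondecreasing.

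\begin{definition}
The function $G$ has \emph{index} $b$ if $G(st)/G(t)\to s^{-b}$ as $t\downarrow0$, for every $s>0$. The same definition applies to each nonzero $G_\u$. Index $0$ is called \emph{slow variation}.
\end{definition}

By monotonicity, this convergence is locally uniform in $s$, it implies $\log G(t)/\log(1/t)\to b$, and slow variation is equivalent to $G(2t)/G(t)\to1$. If $f$ depends on one input and $|\hat f(j)|^2\sim c'|j|^{-2\beta-1}$ with $0<\beta<p/2$, comparison with an integral gives $b=1-2\beta/p$. So $b$ is the fraction of the kernel's smoothness that the target lacks.

\subsection{Kernel ridge regression}
Let $\nu>0$. For the first $m$ points, let $\K_m$ be the matrix of the kernel~\eqref{eq:kernel}, let $\bs k_m(\x)=(\kappa(\x,\x^i))_{i\le m}$, and let $\bs\psi_m$ be the values of a function $\psi$. Define
\begin{align*}
Q_m(\psi)&=\bs\psi_m^*(\K_m+\nu\I)^{-1}\bs\psi_m,&
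R_m(\x,\y)&=\kappa(\x,\y)-\bs k_m(\x)^\top(\K_m+\nu\I)^{-1}\bs k_m(\y),\\
\mathcal I_m\psi&=\bs k_m^\top(\K_m+\nu\I)^{-1}\bs\psi_m,&
v_m(\x)&=\nu+R_m(\x,\x).
\end{align*}
We also write $R_m$ for the positive integral operator with this kernel. With $\z=\x^{m+1}$, block inversion gives
\begin{equation}\label{eq:update}
R_{m+1}(\x,\y)=R_m(\x,\y)-\frac{R_m(\x,\z)R_m(\z,\y)}{v_m(\z)},\qquad
Q_{m+1}(\psi)=Q_m(\psi)+\frac{|(\psi-\mathcal I_m\psi)(\z)|^2}{v_m(\z)},
\end{equation}
\begin{equation}\label{eq:loo}
\big((\K_{m+1}+\nu\I)^{-1}\big)_{m+1,m+1}=\frac1{v_m(\z)},\qquad
\big((\K_{m+1}+\nu\I)^{-1}\bs\psi_{m+1}\big)_{m+1}=\frac{(\psi-\mathcal I_m\psi)(\z)}{v_m(\z)}.
\end{equation}
The law of the sample is translation invariant. Hence the law of $v_m(\x)$ does not depend on $\x$, and we omit $\x$ inside expectations. We set $\bar v_m=\E v_m=\nu+\E\tr R_m$, which is nonincreasing in $m$.

\section{Theory of the finite-data objective}\label{sec:theory}
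Until Theorem~\ref{thm:equiv}, the weights $\theta_\u$ in~\eqref{eq:kernel} are arbitrary fixed positive numbers. Define $\eps_M>0$, which does not depend on them, by
\[
\sum_\h\frac{\omega_\h}{\omega_\h+\eps_M}=M.
\]
Order the eigenvalues $\mu_\h$ as $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$, and let $\Gamma_n$ consist of the first $n$ frequencies in this order.

\subsection{Spectral properties}
The first two lemmas are standard for tensor product spectra~\cite{KNN} and hyperbolic crosses~\cite{DTU}. We include short proofs.

\begin{lemma}\label{lem:count}
Let $\mathcal N(t)=\sum_\h\mu_\h/(\mu_\h+t)$. There are $c_1,c_2>0$, independent of the weights, such that
\[
\mathcal N(t)\sim c_1(\theta_{[d]}/t)^{1/p}\log^{d-1}(1/t),\qquad \eps_M\sim c_2M^{-p}\log^{p(d-1)}M.
\]
In particular, $\mathcal N(t_M)\sim M$ implies $t_M\sim\theta_{[d]}\eps_M$. Also, $\mu_{(n)}\asymp\eps_n$ and $\sum_{l>n}\mu_{(l)}\asymp n\eps_n$.
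\end{lemma}
\begin{proof}
Let $N_r(t)$ count the $\h\in(\Z\setminus\{0\})^r$ with $\omega_\h>t$. We claim that $N_r(t)\sim a_rt^{-1/p}\log^{r-1}(1/t)$ with $a_r>0$. This is clear for $r=1$. For $r\geq 2$, write $N_r(t)=\sum_{j\ne0}N_{r-1}(t/\tau_j)$ and fix a small $s>0$. The terms with $\tau_j\le t$ vanish, and those with $t<\tau_j\le t/s$ contribute $O(t^{-1/p})$. For the others, use the induction hypothesis and
\[
\sum_{j\neq0:\,\tau_j>t/s}\tau_j^{1/p}\log^{r-2}(\tau_j/t)\sim\frac{2c^{1/p}}{p(r-1)}\log^{r-1}(1/t).
\]
Letting $s\downarrow0$ proves the claim. Thus $N(t)=\#\{\h:\mu_\h>t\}\sim N_d(t/\theta_{[d]})$, since smaller supports lose a logarithm. Dominated convergence in $\mathcal N(t)=\int_0^\infty N(st)(1+s)^{-2}\,\mathrm ds$ gives the first formula, as $p>1$. The rest follows by inversion and summation.
\end{proof}

\begin{lemma}\label{lem:energy}
Fix $r\ge2$. For $n\geq2$, any $\bs l\in\Z^d$ and any signs, the equation $\pm\h^1\pm\dots\pm\h^r=\bs l$ has $\lesssim n^{r-1}(\log n)^{2-r}$ solutions in $\Gamma_n^r$.
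\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}, $\prod_k\max\{1,|h_k|\}\lesssim n/\log^{d-1}n$ on $\Gamma_n$. So $\Gamma_n$ is covered by the boxes $\{|h_k|\le2^{j_k},\,k\in[d]\}$ with $\bs j\in\mathbb N_0^d$ and $\|\bs j\|_1=J$, where $2^J\asymp n/\log^{d-1}n$. Place $\h^a$ in the box $\bs j^a$. In each coordinate, the entry with the longest range is determined by the others. This leaves $\lesssim2^{(r-1)J-e}$ solutions, where
\[
e=\sum_k\max_aj_k^a-J\ge\frac12\max_a\|\bs j^a-\bs j^1\|_1\ge\frac1{2r}\sum_a\|\bs j^a-\bs j^1\|_1 .
\]
The sum of $2^{-e}$ over $\bs j^2,\dots,\bs j^r$ is therefore bounded. There are $\lesssim J^{d-1}$ choices of $\bs j^1$, so the total is $\lesssim n^{r-1}(\log n)^{(2-r)(d-1)}$. Finally, $d\ge2$.
\end{proof}

Interpolation is sensitive to the small eigenvalues of the kernel matrix, which we control next.

\begin{lemma}\label{lem:small}
\textup{(i)} With probability tending to one, $\lambda_{\min}(\K_M)\gtrsim M^{1-p}\log^{-p}M$.

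\textup{(ii)} Fix $a\in\mathbb N$. For $n\ge M\ge2$, the expected fraction of eigenvalues of $\K_M$ below $n\mu_{(n)}/2$ is $\lesssim(M/n)^a+\log^{-a}M$.
\end{lemma}
\begin{proof}
(i) Choose $J$ with $M\log M\le2^J<2M\log M$, and let
\[
S_j=\{\z:\dist(z_1,\Z)\le2^{-j},\ \dist(z_2,\Z)\le2^{j-J}\},\qquad 0\le j\le J.
\]
A point lies in $S_j$ for an interval of indices $j$. The intersection of $l$ consecutive sets $S_j$ has measure at most $8\cdot2^{-J-l}$. Suppose that every $\x^i+S_j$ contains a sample point other than $\x^i$. Going from left to right and using each point to the end of its interval, we split $\{0,\dots,J\}$ into consecutive blocks covered by distinct points. With $y=8M2^{-J}\le8/\log M$, this event has probability at most
\[
\sum_{k\ge1}\binom J{k-1}y^k2^{-J-1}=2^{-J-1}y(1+y)^J\lesssim\frac1{M\log^2M}.
\]
So with probability tending to one, each $\x^i$ is the only sample point in some $\x^i+S_{j(i)}$.

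Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$. Let $\psi_i$ be the periodization of $\chi(2^j(x_1-x_1^i))\chi(2^{J-j}(x_2-x_2^i))$ with $j=j(i)$. Then $\psi_i(\x^l)=\delta_{il}$, and bumps with the same $j$ have disjoint supports. For an integer $r\ge p/2$ and $\supp\h\subseteq\{1,2\}$,
\[
\mu_\h^{-1}\lesssim2^{Jp}\big(1+|2^{-j}h_1|^{2r}\big)\big(1+|2^{j-J}h_2|^{2r}\big).
\]
By Parseval's identity for the derivatives, $\sum_{j(i)=j}y_i\psi_i$ has squared RKHS norm $\lesssim2^{J(p-1)}\sum_{j(i)=j}y_i^2$. Since $\sum_iy_i\psi_i$ interpolates $\y\in\mathbb R^M$, summing over $j$ gives $\y^\top\K_M^{-1}\y\lesssim J2^{J(p-1)}\|\y\|^2$. This proves (i).

(ii) We have $\K_M\succeq n\mu_{(n)}(\I+\bs E)$, where $E_{ii}=0$ and $E_{il}=\frac1n\sum_{\h\in\Gamma_n}e_\h(\x^i-\x^l)$ for $i\neq l$. Fix an even $L\ge a^2(a+2)$. The number of eigenvalues in question is at most $2^L\tr\bs E^L$. Expand the trace into closed walks of length $L$ with distinct consecutive indices. There are $\lesssim M^V$ walks with $V$ distinct vertices. The expectation for one walk is $n^{-L}$ times the number of labelings of its steps by $\Gamma_n$ in which incoming and outgoing labels have equal sums at every vertex.

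The labels off a spanning tree determine those on it, so each walk contributes at most $n^{1-V}$. Walks with $V>a$ thus contribute $\lesssim M(M/n)^a$ in total.

If $V\le a$, some two vertices are joined by at least $a+2$ steps. Select $a+2$ of them, and take a spanning tree through one selected step. Fix the labels of all steps that are neither selected nor in the tree. Removing the selected step from the tree defines a cut, and the balance across this cut fixes a signed sum of the selected labels. By Lemma~\ref{lem:energy}, the walk contributes $\lesssim n^{1-V}\log^{-a}n$. These walks contribute $\lesssim M\log^{-a}M$ in total.
\end{proof}

\subsection{The power function}
From now on, $\nu=\nu_M$ is any sequence with
\begin{equation}\label{eq:nu}
M^{1-p}\log^{-p-1}M\le\nu=o(M\eps_M).
\end{equation}
The next lemma shows that the regularized squared power function $v_m$ is nearly constant.

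\begin{lemma}\label{lem:flat}
Uniformly for $M/2\le m\le2M$, we have $\bar v_m\asymp M\eps_M$ and $\bar v_m\,\E[1/v_m]\to1$.
\end{lemma}
\begin{proof}
\textbf{The mean.} This step holds for every $\nu>0$, with constants independent of $\nu$. It adapts the trace recursion for randomly pivoted Cholesky~\cite{CETW}. Let $P_n$ be the $L_2$ projection onto the frequencies $\Gamma_n$. Its kernel satisfies $\int|P_n(\x,\y)|^2\,\mathrm d\x=n$. The Cauchy--Schwarz inequality and~\eqref{eq:update} give
\begin{equation}\label{eq:trace}
(\E\tr P_nR_m)^2\le n\bar v_m\;\E\iint\frac{R_m(\x,\y)^2}{v_m(\y)}\,\mathrm d\x\,\mathrm d\y=n\bar v_m(\bar v_m-\bar v_{m+1}).
\end{equation}
Put $s_n=\nu+\sum_{l>n}\mu_{(l)}$. Since $R_m\preceq R_0$, we have $\bar v_m\le s_n+\E\tr P_nR_m$. Hence $\bar v_m\ge2s_n$ implies $\bar v_{m+1}\le(1-\frac1{4n})\bar v_m$. As $s_n\lesssim s_{2n}$, it takes $O(n)$ further points to pass from $\bar v_m\le2s_n$ to $\bar v_m\le2s_{2n}$. Starting from $\bar v_0\lesssim s_1$ and summing over dyadic $n$ gives $\bar v_m\lesssim\nu+m\eps_m$. Now sum~\eqref{eq:trace} over $M/4\le m<M/2$. Its left side is nonincreasing in $m$, so
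\begin{equation}\label{eq:low}
\E\tr P_nR_m\lesssim\sqrt{n/M}\,(\nu+M\eps_M),\qquad m\ge M/2.
\end{equation}

\textbf{The fluctuations.} Fix $L>1$. Let $\Gamma=\Gamma_{\lceil LM\rceil}\setminus\Gamma_{\lceil M/L\rceil}$, with projection $P$. Let $B=PR_mP$, and let
\[
w(\x)=\sum_{\h,\h'\in\Gamma}B_{\h\h'}e_{\h-\h'}(\x)
\]
be the diagonal of its kernel. By Mercer's theorem there are functions $Y_j$ with $R_m(\x,\x)=\sum_j|Y_j(\x)|^2$ and $w=\sum_j|PY_j|^2$. The Cauchy--Schwarz inequality, \eqref{eq:low} and Lemma~\ref{lem:count} give, for large $M$,
\begin{equation}\label{eq:band}
\E\int|v_m-w|\le\nu+2\big(\bar v_m\,\E\tr(I-P)R_m\big)^{1/2}\lesssim\nu+(L^{-1/2}+L^{1-p})^{1/2}M\eps_M,
\end{equation}
with a constant independent of $L$.

In the rest of this step, constants may depend on $L$. We have $0\preceq B\preceq PR_0P$ and $\|PR_0P\|\lesssim\eps_M$. Let $\varrho(\bs l)$ count the pairs in $\Gamma^2$ with $\h-\h'=\bs l$. Call $\bs l$ \emph{popular} if $\varrho(\bs l)>M/\sqrt{\log M}$. Since $|\hat w(\bs l)|^2\le\varrho(\bs l)\sum_{\h-\h'=\bs l}|B_{\h\h'}|^2$,
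\[
\sum_{\bs l\text{ not popular}}|\hat w(\bs l)|^2\le\frac{M}{\sqrt{\log M}}\tr B^2\lesssim\frac{M^2\eps_M^2}{\sqrt{\log M}}.
\]
Lemma~\ref{lem:energy} with $r=4$ gives $\sum_{\bs l}\varrho(\bs l)^2\lesssim M^3/\log^2M$. So there are $\lesssim M/\log M$ popular $\bs l$.

Deleting one sample point increases $B$ by a positive operator of rank at most one that is bounded by $PR_0P$. It therefore adds to $w$ a nonnegative function of integral $\lesssim\eps_M$. The Efron--Stein inequality~\cite[Theorem 3.1]{BLM} states that $\Var Z\le\sum_i\E|Z-Z_i|^2$ whenever $Z_i$ does not depend on $\x^i$. It yields $\Var\hat w(\bs l)\lesssim M\eps_M^2$. Summing over both kinds of $\bs l$, we get $\int\Var w(\x)\,\mathrm d\x=o(M^2\eps_M^2)$. Combine this with~\eqref{eq:band}, and let first $M$ and then $L$ tend to infinity:
\begin{equation}\label{eq:L1}
\E|v_m-\bar v_m|=o(M\eps_M).
\end{equation}

\textbf{The reciprocal.} Let $Y$ be $M\eps_M$ divided by a uniformly chosen eigenvalue of $\K_{m+1}+\nu\I$. By~\eqref{eq:nu}, $Y\lesssim\log^{pd+1}M$. For $n>m$ we have $n\mu_{(n)}\gtrsim(n/M)^{1-p}M\eps_M$. So Lemma~\ref{lem:small}(ii) gives $\P(Y>y)\lesssim y^{-a/(p-1)}+\log^{-a}M$ for $y\ge1$. Taking $a>2(pd+1)$ shows that $\E Y^2\lesssim1$. By~\eqref{eq:loo} and exchangeability,
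\[
\E v_m^{-2}\le\frac1{m+1}\E\tr(\K_{m+1}+\nu\I)^{-2}\lesssim(M\eps_M)^{-2}.
\]
Jensen's inequality now gives $\bar v_m\gtrsim M\eps_M$. Finally, by~\eqref{eq:L1},
\[
0\le\bar v_m\E[1/v_m]-1\le\E\frac{(\bar v_m-v_m)_+}{v_m}\le\big(\bar v_m\,\E|v_m-\bar v_m|\;\E v_m^{-2}\big)^{1/2}\to0.\qedhere
\]
\end{proof}

\subsection{The implicit ridge}
We first compute the expected objective, and then show that it concentrates.

\begin{proposition}\label{prop:mean}
Uniformly over $\psi\in L_2(\T^d)$,
\[
\E Q_M(\psi)=(1+o(1))\,\mathcal G(\psi),\qquad\text{where}\quad \mathcal G(\psi)=\sum_\h\frac{|\hat\psi(\h)|^2}{\mu_\h+\theta_{[d]}\eps_M}.
\]
\end{proposition}
\begin{proof}
Averaging over a common translation of the points gives $\E Q_M(\psi)=\sum_\h|\hat\psi(\h)|^2\,\E Q_M(e_\h)$. It therefore suffices to treat $q_m=q_m(\h)=\E Q_m(e_\h)$ uniformly in $\h$. This sequence is nondecreasing, and $t_m=\bar v_m/(m+1)$ is decreasing. By Lemma~\ref{lem:flat}, there is $\delta=\delta_M\to0$ with $\delta\ge M^{-1/2}$ and $\bar v_m\E[1/v_m]\le1+\delta^2$ for $M/2\le m\le2M$.

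Let $\rho=e_\h-\mathcal I_me_\h$. Then
\[
q_{m+1}=(m+1)\,\E\int\frac{\overline{e_\h}\rho}{v_m},\qquad
q_{m+1}-q_m=\E\int\frac{|\rho|^2}{v_m},\qquad
\E\int\overline{e_\h}\rho=1-\mu_\h q_m .
\]
The first identity follows from~\eqref{eq:loo} and exchangeability, the second from~\eqref{eq:update}, and the third from $\int\overline{e_\h}\,\kappa(\cdot,\x^i)=\mu_\h\overline{e_\h(\x^i)}$. Since $\E[(\bar v_m-v_m)^2/v_m]\le\delta^2\bar v_m$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
|t_mq_{m+1}+\mu_\h q_m-1|=\Big|\E\int\overline{e_\h}\rho\,\frac{\bar v_m-v_m}{v_m}\Big|\le\delta\sqrt{\bar v_m(q_{m+1}-q_m)}.
\end{equation}

Let $m_0=\lceil3M/2\rceil$ and suppose that $q_{m_0}\ge2/t_{2M}$. For $m_0\le m<2M$, the left side of~\eqref{eq:key} is then at least $t_mq_{m+1}/2$, so
\[
\frac1{q_m}-\frac1{q_{m+1}}\ge\frac{q_{m+1}-q_m}{q_{m+1}^2}\ge\frac{t_{2M}}{8\delta^2M}.
\]
For small $\delta$, summing over $m$ contradicts $1/q_{m_0}\le t_{2M}/2$. Hence $q_{m_0}\lesssim1/\eps_M$.

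Put $\Delta=\lceil\delta M\rceil$. Any $\Delta$ consecutive indices in $[M/2,m_0)$ include one with $q_{m+1}-q_m\lesssim1/(\Delta\eps_M)$. At that index, \eqref{eq:key} gives $(\mu_\h+t_m)q_m=1+O(\sqrt\delta)$. By monotonicity, uniformly in $\h$,
\begin{equation}\label{eq:sandwich}
\frac{1-o(1)}{\mu_\h+t_{m-\Delta}}\le q_m(\h)\le\frac{1+o(1)}{\mu_\h+t_{m+\Delta}},\qquad |m-M|\le2\Delta .
\end{equation}

It remains to identify $t_{M\pm\Delta}$. For these $m$,
\[
\sum_\h\mu_\h q_m(\h)=\E\tr\K_m(\K_m+\nu\I)^{-1}=m-m\nu\,\E[1/v_{m-1}]\sim M.
\]
Using~\eqref{eq:sandwich} at $m=M\pm2\Delta$, we obtain
\[
(1-o(1))M\le\mathcal N(t_{M-\Delta})\le\mathcal N(t_{M+\Delta})\le(1+o(1))M.
\]
By Lemma~\ref{lem:count}, $t_{M\pm\Delta}\sim\theta_{[d]}\eps_M$. Now take $m=M$ in~\eqref{eq:sandwich}.
\end{proof}

We return to the TSK weights $\theta_\u=\theta_\u(\Sg)$. For $0<\eta<1/2$, let $\D_\eta=[\eta,1-\eta]^d$.

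\begin{theorem}\label{thm:equiv}
Let $M\to\infty$ along a sequence for which
\begin{equation}\label{eq:tight}
\frac{G_{[d]}(\eps_M)}{G(\eps_M)}\to0\qquad\text{and}\qquad\lim_{\delta\downarrow0}\limsup_M\frac{\delta\,G(\delta\eps_M)}{G(\eps_M)}=0.
\end{equation}
Then $g_M=(1+o_\P(1))F_M$ uniformly on each $\D_\eta$, where
\begin{equation}\label{eq:F}
F_M(\Sg)=\sum_\h\frac{|\hat f(\h)|^2}{\theta_{\supp\h}\,\omega_\h+\theta_{[d]}\eps_M}=\sum_{\u\subseteq[d]}\frac1{\theta_\u}G_\u\Big(\frac{\theta_{[d]}}{\theta_\u}\eps_M\Big).
\end{equation}
\end{theorem}
\begin{proof}
The functions $\log\theta_\u$ are Lipschitz on $\D_\eta$. Hence so are $\log g_M$ (if $\bs f\neq\bs0$) and $\log F_M$, with constants independent of $M$ and the data. It thus suffices to treat a fixed $\Sg$. Take the smallest $\nu$ in~\eqref{eq:nu}. Lemma~\ref{lem:small}(i) gives $g_M(\Sg)=(1+o_\P(1))Q_M(f)$. Also, $F_M(\Sg)=\mathcal G(f)\asymp G(\eps_M)$.

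\textbf{Concentration in the RKHS.} Let $\H_0$ be the subspace of the complex RKHS with orthonormal basis $\xi_\h=\sqrt{\mu_\h}e_\h$, $\supp\h\ne[d]$. Let $S\colon\H_0\to\mathbb C^M$ be evaluation at the sample, and put $A=S^*(\K_M+\nu\I)^{-1}S$. Then $0\preceq A\preceq I$ and $Q_M(\psi)=\langle\psi,A\psi\rangle$ on $\H_0$.

Doubling all weights except $\theta_{[d]}$ replaces $\K_M$ by $\K_M+SS^*$, and
\[
S^*(\K_M+SS^*+\nu\I)^{-1}S=A(I+A)^{-1}.
\]
Apply Proposition~\ref{prop:mean} to both sets of weights. With $a_\h=\mu_\h/(\mu_\h+\theta_{[d]}\eps_M)$, we get uniformly in $\h$
\[
\E\langle\xi_\h,A\xi_\h\rangle=a_\h+o(1),\qquad\E\langle\xi_\h,A(I+A)^{-1}\xi_\h\rangle=\frac{a_\h}{1+a_\h}+o(1).
\]
For $a,s\in[0,1]$,
\[
\frac a{1+a}+\frac{s-a}{(1+a)^2}-\frac s{1+s}=\frac{(s-a)^2}{(1+a)^2(1+s)}\ge\frac{(s-a)^2}8.
\]
By the spectral theorem, $\E\|(A-a_\h)\xi_\h\|_\Sg^2=o(1)$ uniformly. Let $\bar A$ be the diagonal operator with entries $a_\h$. The operator $\E(A-\bar A)^2$ commutes with translations, so it is diagonal, and therefore has norm $o(1)$. Consequently,
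\begin{equation}\label{eq:conc}
\E|Q_M(\psi)-\mathcal G(\psi)|=o(1)\,\|\psi\|_\Sg^2\qquad\text{uniformly over }\psi\in\H_0.
\end{equation}

\textbf{Splitting the target.} Fix $\delta\in(0,1)$. Write $f=\psi+\rho$, where $\psi$ keeps the frequencies with $\supp\h\ne[d]$ and $\omega_\h\ge\delta\eps_M$. Then
\[
\|\psi\|_\Sg^2\lesssim G(\eps_M)/\delta,\qquad \E Q_M(\rho)\lesssim\mathcal G(\rho)\lesssim G_{[d]}(\eps_M)+\delta\,G(\delta\eps_M).
\]
By~\eqref{eq:conc}, $Q_M(\psi)=\mathcal G(f)-\mathcal G(\rho)+o_\P(1)G(\eps_M)$. By~\eqref{eq:tight} and Markov's inequality, $\mathcal G(\rho)/G(\eps_M)$ and $Q_M(\rho)/G(\eps_M)$ vanish in probability when first $M\to\infty$ and then $\delta\downarrow0$. Since $\sqrt{Q_M}$ is a seminorm, $Q_M(f)/\mathcal G(f)\to1$ in probability.
\end{proof}

For $f\in\H$, the function $F_M$ tends to $\|f\|_\Sg^2$, in agreement with~\cite{DW}. Outside $\H$, the implicit ridge $\theta_{[d]}\eps_M=\Sigma_1\cdots\Sigma_d\,\eps_M$ can matter at leading order.

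\section{Limits of the learned TSK factors}\label{sec:factors}
The learned factors may approach the boundary of the cube, where Theorem~\ref{thm:equiv} does not apply. Let $\pi$ be the nearest-point projection onto $\D_\eta$. It multiplies each of $\Sigma_k$ and $1-\Sigma_k$ by at least $1-\eta$. By the Schur product theorem, $\K_{\pi\Sg,M}\succeq(1-\eta)^d\K_{\Sg,M}$. So for any univariate kernel,
\begin{equation}\label{eq:project}
g_M(\pi\hat\Sg)\le(1+o(1))(1-\eta)^{-d}\min_{\D_\eta}g_M.
\end{equation}

\begin{lemma}\label{lem:argmin}
Let $s^*\in[0,1]$. Let $\varphi$ be continuous on $(0,1)$ with positive infimum, strictly decreasing on $(0,s^*)$ and strictly increasing on $(s^*,1)$. Suppose that $g_M(\Sg)=(1+o_\P(1))\varphi(\Sigma_k)W_M(\Sg)$ uniformly on each $\D_\eta$, where $W_M>0$ does not depend on $\Sigma_k$. Then $\hat\Sigma_k\to s^*$ in probability.
\end{lemma}
\begin{proof}
In~\eqref{eq:project}, compare $\pi\hat\Sg$ with the points that differ from it only in coordinate $k$. This gives
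\[
\varphi\big((\pi\hat\Sg)_k\big)\le(1+o_\P(1))(1-\eta)^{-d}\min_{[\eta,1-\eta]}\varphi .
\]
As $\eta\downarrow0$, the deterministic part of the bound tends to $\inf\varphi$. Since $|(\pi\hat\Sg)_k-\hat\Sigma_k|\le\eta$, the claim follows.
\end{proof}

\subsection{What the factors measure}
The next theorem sorts inputs by whether they take part in the roughest components of $f$. If $f$ has an inert input, then $G_{[d]}=0$ and that input falls under case (i).

\begin{theorem}\label{thm:limit}
Suppose that every nonzero $G_\u$ has an index $b_\u<1$, and that $G_{[d]}(t)=o(G(t))$ as $t\downarrow0$. Let $b=\max_\u b_\u$ and $k\in[d]$.
\begin{enumerate}
\item[(i)] If $\sum_{\u\ni k}G_\u(t)=o(G(t))$, then $\hat\Sigma_k\to\min\{1,b/C\}$ in probability.
\item[(ii)] If $\sum_{\u\not\ni k}G_\u(t)=o(G(t))$, then $\hat\Sigma_k\to1$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Components with $b_\u<b$ are $o(G)$. Hence $G$ has index $b$, and $\delta G(\delta t)/G(t)\to\delta^{1-b}$. So~\eqref{eq:tight} holds. By~\eqref{eq:F}, uniformly on $\D_\eta$,
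\begin{equation}\label{eq:power}
F_M(\Sg)\sim\theta_{[d]}^{-b}\sum_\u\theta_\u^{\,b-1}G_\u(\eps_M).
\end{equation}
In case (i), we may drop the sets $\u\ni k$. The remaining expression depends on $s=\Sigma_k$ only through the factor
\[
\varphi(s)=s^{-b}(1-Cs)^{b-1},\qquad\text{and}\qquad(\log\varphi)'(s)=\frac{Cs-b}{s(1-Cs)}.
\]
In case (ii), we may drop the sets $\u\not\ni k$, and the factor is $\varphi(s)=1/s$. Lemma~\ref{lem:argmin} applies in both cases.
\end{proof}

\subsection{A sharp criterion for discarding inert inputs}
We now drop the assumption of regular variation. Condition~\eqref{eq:smooth} below says only that $f$ lies in a Sobolev space $H^s(\T^d)$ with some $s>0$.

\begin{theorem}\label{thm:iff}
Suppose that $f\neq0$ does not depend on $x_k$.
\begin{enumerate}
\item[(i)] If $G$ is slowly varying, then $\hat\Sigma_k\to0$ in probability.
\item[(ii)] Suppose that $G$ is not slowly varying and that
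\begin{equation}\label{eq:smooth}
\sum_\h\omega_\h^{-a}|\hat f(\h)|^2<\infty\qquad\text{for some }a\in(0,1].
\end{equation}
Then there is $\eta>0$ such that $\limsup_M\P(\hat\Sigma_k>\eta)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Condition~\eqref{eq:tight} holds. All $G_\u$ are nonincreasing, so $|G_\u(st)-G_\u(t)|\le|G(st)-G(t)|=o(G(t))$, locally uniformly in $s$. Thus $F_M\sim\sum_{\u\not\ni k}\theta_\u^{-1}G_\u(\eps_M)$ uniformly on $\D_\eta$. Apply Lemma~\ref{lem:argmin} with $\varphi(s)=1/(1-Cs)$.

(ii) \textbf{Choice of sample sizes.} There are $s_n\to0$ and $0<\gamma\le1-2^{a/2-1}$ with $G(2s_n)\le(1-\gamma)G(s_n)$. Since $t/(\omega+t)\le(t/\omega)^a$, condition~\eqref{eq:smooth} gives $tG(t)=O(t^a)$. So $t^{1-a/2}G(t)$ attains its maximum over $\{2^{-j}s_n:j\ge0\}$ at some $t_n$. Either $t_n=s_n$ or $G(2t_n)\le2^{a/2-1}G(t_n)$. In both cases,
\begin{equation}\label{eq:scales}
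G(t_n)-G(2t_n)\ge\gamma G(t_n),\qquad 2^{-j}G(2^{-j}t_n)\le2^{-ja/2}G(t_n)\quad(j\ge0).
\end{equation}
Choose $\sigma\in(0,\frac12)$ with $(1-\sigma)^{2d}>1-2^{-d-1}\gamma$, and put $\eta=\sigma^d/4$. By Lemma~\ref{lem:count}, there are $M=M_n\to\infty$ with $\eps_M\sim3\sigma^{-d}t_n$. For large $n$,
\[
\eta\eps_M\le t_n,\qquad\sigma^d\eps_M\ge2t_n .
\]
As $tG(t)$ is nondecreasing, the second part of~\eqref{eq:scales} gives~\eqref{eq:tight} along $M_n$.

Let $\Sg=\pi\hat\Sg$. Since $\eta<\sigma$, Theorem~\ref{thm:equiv} and~\eqref{eq:project} show that, with probability tending to one,
\begin{equation}\label{eq:nearmin}
F_M(\Sg)\le(1-\sigma)^{-d}\min_{\D_\eta}F_M\le2F_M(\tfrac12,\dots,\tfrac12)\le2^{d+1}G(t_n).
\end{equation}

\textbf{Raising the small factors.} Suppose that~\eqref{eq:nearmin} holds and $\hat\Sigma_k\le\eta$. Define $\Sg'\in\D_\eta$ by $\Sigma_l'=\max\{\Sigma_l,\sigma\}$. Let $D_\h$ and $D'_\h$ be the denominators in the first sum of~\eqref{eq:F} at $\Sg$ and $\Sg'$. We have
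\[
\theta_{[d]}(\Sg)\eps_M\le t_n,\qquad\theta_{[d]}(\Sg')\eps_M\ge2t_n,\qquad\theta_\u(\Sg')\ge(1-\sigma)^d\theta_\u(\Sg).
\]
Hence $D_\h\le\omega_\h+t_n$ and $D'_\h\ge(1-\sigma)^d(D_\h+t_n)$. Since $1/D-1/(D+t_n)$ decreases in $D$,
\[
\frac{(1-\sigma)^d}{D'_\h}\le\frac1{D_\h}-\Big(\frac1{\omega_\h+t_n}-\frac1{\omega_\h+2t_n}\Big).
\]
Multiply by $|\hat f(\h)|^2$, sum, and use~\eqref{eq:scales} and~\eqref{eq:nearmin}:
\[
(1-\sigma)^dF_M(\Sg')\le F_M(\Sg)-\gamma G(t_n)\le(1-2^{-d-1}\gamma)F_M(\Sg)<(1-\sigma)^{2d}F_M(\Sg).
\]
This contradicts the first inequality in~\eqref{eq:nearmin}. So $\P(\hat\Sigma_k>\eta)\to1$ along $M_n$.
\end{proof}

\subsection{Learning the factors with a ridge}
The algorithm of~\cite{DW} applies a ridge only after the factors are learned. Using it during learning removes the bias at inert inputs, once it dominates the implicit ridge.

\begin{proposition}\label{prop:ridge}
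Under the assumptions of Theorem~\ref{thm:limit}\textup{(i)}, learn the factors from $\bs f^\top(\K_{\Sg,M}+M\lambda_M\I)^{-1}\bs f$, with deterministic $0\le\lambda_M\to0$. If $\lambda_M/\eps_M\to0$, then $\hat\Sigma_k\to\min\{1,b/C\}$ in probability. If $\lambda_M/\eps_M\to\infty$, then $\hat\Sigma_k\to0$ in probability.
\end{proposition}
\begin{proof}
Adding a multiple of $\I$ preserves~\eqref{eq:project} and the Lipschitz bound in Theorem~\ref{thm:equiv}. In the first case, $\nu=M\lambda_M+M^{1-p}\log^{-p-1}M$ satisfies~\eqref{eq:nu}, and the previous proofs apply with this $\nu$.

In the second case, take $\nu=M\lambda_M$. Inequality~\eqref{eq:low} holds for every $\nu>0$. With $n=\lceil M/L\rceil$, it gives $\E\tr R_m\lesssim L^{-1/2}\nu+L^{p-1}M\eps_M$ for large $M$ and $m\geq M/2$. Thus $\E\tr R_m=o(\nu)$. Since $v_m\ge\nu$, we get $\bar v_m\sim M\lambda_M$ and $\bar v_m\E[1/v_m]\to1$. This is Lemma~\ref{lem:flat} with $\lambda_M$ in place of $\eps_M$, which is all that the derivation of~\eqref{eq:sandwich} needs. Now $t_{M\pm\Delta}\sim\lambda_M$ for every choice of weights. So Proposition~\ref{prop:mean} and Theorem~\ref{thm:equiv} hold with both $\theta_{[d]}\eps_M$ and $\eps_M$ replaced by $\lambda_M$. The factor $\theta_{[d]}^{-b}$ disappears from~\eqref{eq:power}, and Lemma~\ref{lem:argmin} applies with the increasing function $\varphi(s)=(1-Cs)^{b-1}$.
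\end{proof}

\subsection{The nonperiodic Laplace kernel}
The first experiment of~\cite{DW} uses the kernel $\mathrm e^{-|x-y|}$ on $[0,1]$. A comparison argument shows that this kernel also fails to discard inert inputs. Here $G$ and $g_M$ refer to the periodic kernel $\phi$ with $\tau_0=1/2$ and $\tau_j=3/(2\pi^2j^2)$.

\begin{corollary}\label{cor:laplace}
Let $f\in L_2([0,1]^d)$ have an inert input and be invariant under each reflection $x_l\mapsto1-x_l$. Suppose that $G$ has index $b\in(0,1)$. Then there is $\eta>0$ such that the factors learned with the kernel $\mathrm e^{-|x-y|}$ satisfy $\P(\min_l\hat\Sigma_l>\eta)\to1$.
\end{corollary}
\begin{proof}
Let $T(z)=2\dist(z,\Z)$, applied coordinatewise. We may assume that $\x^i=T(\z^i)$ with $\z^i$ i.i.d.\ uniform on $\T^d$. By symmetry, $f\circ T=f(2\,\cdot)$, and its regularized squared norm lies between $G$ and $4^dG$. So both $f$ and $f\circ T$ satisfy~\eqref{eq:tight}. Let $g_M^T$ be the periodic objective for $f\circ T$ at the points $\z^i$, and let $g_M^L$ be the Laplace objective for $f$.

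The RKHS of $\phi$ is $H^1(\T)$, and that of the Laplace kernel is $H^1[0,1]$. The first is contained in the second, and composition with $T$ maps the second into the first. By Aronszajn's inclusion theorem~\cite{Aron}, if the RKHS of $\kappa$ is contained in that of $\kappa'$, then $A\kappa'-\kappa$ is positive semidefinite for some $A\ge1$. Applying this in each coordinate gives
\[
A^{-d}g_M^T\le g_M^L\le A^dg_M\qquad\text{on }(0,1)^d.
\]
If some $\hat\Sigma_l\le\eta$, then $\theta_{[d]}(\pi\hat\Sg)\le\eta$. On this event, Theorem~\ref{thm:equiv} and~\eqref{eq:project} give
\[
(1-o_\P(1))A^{-d}G(\eta\eps_M)\le g_M^L(\pi\hat\Sg)\le(1+o(1))2^dg_M^L(\tfrac12,\dots,\tfrac12)\le(1+o_\P(1))(4A)^dG(\eps_M).
\]
Choose $\eta<1/2$ with $\eta^{-b}>(2A)^{2d}$. Then the probability of the event tends to zero.
\end{proof}

\section{Examples}\label{sec:examples}
We use the Korobov kernel $\tau_0=0$, $\tau_j=|j|^{-p}/(2\zeta(p))$, for which $C=1$. Its kernel components correspond exactly to the classical ANOVA components. The effects below are therefore not caused by a lack of orthogonality. All limits are in probability and follow from Theorem~\ref{thm:limit}.

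\subsection{Case study: Sobol' g-function}
Let $d\ge9$, $p=4$, $a_k\ge0$, and
\[
f(\x)=\prod_{k=1}^8\frac{|4x_k-2|+a_k}{1+a_k},\qquad\text{where}\quad|4x-2|=1+\sum_{j\text{ odd}}\frac4{\pi^2j^2}\mathrm e^{2\pi\mathrm ijx}\quad\text{on }[0,1].
\]
For $\emptyset\neq\u\subseteq[8]$, the function $G_\u(t)$ is a positive multiple of $\sum\omega_\h/(\omega_\h+t)$, summed over the $\h$ with support $\u$ whose nonzero entries are odd. The proof of Lemma~\ref{lem:count}, restricted to odd entries, gives $G_\u(t)\sim c_\u t^{-1/4}\log^{|\u|-1}(1/t)$. The component $\u=[8]$ dominates, so
\[
\hat\Sigma_1,\dots,\hat\Sigma_8\to1,\qquad\hat\Sigma_9,\dots,\hat\Sigma_d\to\tfrac14 .
\]
The limit does not depend on the coefficients $a_k$, which control the Sobol' indices.

\subsection{Further examples}
\subsubsection*{A jump}
Let $f$ be the indicator of $\{|x_1-\frac12|<\frac14\}$. Its nonconstant Fourier coefficients have modulus $1/(\pi|j|)$ at odd $j$ and vanish otherwise. So $b=1-1/p$ and $\hat\Sg\to(1,b,\dots,b)$. A smoother kernel thus assigns more importance to the inert inputs. This target also satisfies the assumptions of Corollary~\ref{cor:laplace}.

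\subsubsection*{A Lipschitz function}
Let $d\ge3$, $p=2$ and $f(\x)=\dist(x_1-x_2,\Z)$. Its nonconstant coefficients sit at $(j,-j,0,\dots,0)$ with $j$ odd, and have modulus $1/(\pi j)^2$. Hence $G(t)\sim c't^{-1/4}$ and $\hat\Sg\to(1,1,\frac14,\dots,\frac14)$.

\subsubsection*{A small perturbation}
Let $f=f_0+\delta\psi(x_1)$, where $f_0\in\H$ is arbitrary, $\delta\ne0$, and the regularized squared norm of $\psi$ has index $b\in(0,1)$. Then $G_{\{1\}}$ has index $b$ by the triangle inequality, and every other $G_\u$ is bounded. So $\hat\Sg\to(1,b,\dots,b)$, however small $\delta$ is. An input that carries almost all of the variance of $f$ can thus have the same limiting factor as an inert input.

\section{Conclusion and outlook}
For periodic kernels with power-law spectrum and uniform random samples, slow variation of the regularized norm is exactly the condition under which TSKs discard the inert inputs of a target with positive Sobolev smoothness. For the rougher targets of Theorem~\ref{thm:limit}, the factors report which inputs carry the roughest component and how rough it is. For those targets, a vanishing ridge that dominates $\eps_M$ sends the inert factors back to zero.

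The results are asymptotic in fixed dimension, and we prove no rates. The frequencies without full support still form a fraction of order $1/\log M$ of $\Gamma_M$, so the limits may be approached slowly. They do not conflict with the useful rankings reported in~\cite{DW} at moderate sample sizes. For the nonperiodic Laplace kernel we obtain only a lower bound, and the exact limit remains open. The Gaussian kernel is not covered, because the argument relies on polynomial decay of the spectrum.

\end{document}
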